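# SUPERIORIZATION CAN DESTROY NORM CONVERGENCE FOR COMMON FIXED POINT PROBLEMS WITH TWO MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski proved norm convergence of a superiorized algorithm which takes a subgradient step and then applies the map with the largest displacement, assuming that the range of one map has boundedly compact closure. We show that this assumption cannot be replaced by norm convergence of the unperturbed algorithm. Given an infinite-dimensional Hilbert space and a summable sequence of step sizes in $(0,1)$, we construct two firmly nonexpansive maps for which every unperturbed sequence converges in norm to the only common fixed point, while no superiorized sequence, from any starting point, has a norm convergent subsequence. The objective function is half the squared distance to a point. In a second example the two maps are linear, the objective function is a positive definite quadratic form, and norm convergence fails from suitable starting points.

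**Key words:** *common fixed point, firmly nonexpansive map, Hilbert space, perturbation resilience, superiorization*

**Mathematics Subject Classification:** *47H09, 47J25, 90C25*

## 1 Introduction

The superiorization method rests on a stability theorem of Butnariu, Reich and Zaslavski [9]. If all orbits of a nonexpansive map converge, then so do all its orbits with summable errors. A corresponding statement holds for nonexpansive maps applied in an order fixed in advance [10]. An algorithm which inherits convergence in this way is called *bounded perturbation resilient* (see [11] and Definition 10 of [13]). Summable descent steps for an objective function can be inserted into such an algorithm without endangering its convergence. Resilience has been established for many string-averaging methods [4, 13], recently also for infinitely many operators under regularity assumptions [5].

In [18, 19] Zaslavski studied a countable family of maps whose order is not fixed in advance. At each step one applies the available map which moves the current point farthest. Related controls are considered in [8, 12]. Theorem 4.1 of [19] shows that the superiorized version of this algorithm converges in norm, provided that the range of one map has boundedly compact closure.

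This assumption cannot simply be deleted, because even unperturbed iterates may converge only weakly [14, 15]. The theorem of [9], which motivates the algorithm in [19], suggests the natural replacement: assume only that all unperturbed sequences converge in norm. This follows from compactness, and it is sufficient when there is one nonexpansive map.

In this work we show that it is insufficient for two firmly nonexpansive maps in every infinite-dimensional Hilbert space. In Theorem 4.1 below, *every* unperturbed sequence converges in norm to the solution and *no* superiorized sequence converges in norm, whatever the starting point and however ties are broken. The summable step sizes in $(0,1)$ may be prescribed before the maps are built. One pair of maps serves for all geometric and all summable power sequences. Proposition 4.2 shows that no pair can serve for all positive summable sequences. Theorem 7.1 shows that the failure persists, for suitable starting points, when both maps are linear.

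The examples and conditions in [1, 6] concern superiorized sequences which converge, but to a point with an unsatisfactory objective value. In the divergence examples of [2, 8, 14, 15, 17] it is the unperturbed process which fails. We know of no earlier published example in which the largest displacement control is not resilient. Our constructions borrow from [2, 15, 17] the idea of carrying a vector along an orthonormal sequence by ever slower quarter turns with summable losses. The separation of odd and even blocks in Section 7 follows [17], and the choice of favorable times in Section 6 is in the spirit of Jones [16]. The new step is to pair a map with a second one whose displacement is larger by an extremely small margin. The second map enforces convergence, and the descent steps switch it off.

We make no claim about families of metric projections. The examples do not affect finite-dimensional spaces, where the compactness assumption holds automatically.

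## 2 Preliminaries

Let $X$ be a real Hilbert space. We denote the identity by $I$, weak convergence by $\rightharpoonup$, and the closed ball with center $0$ and radius $r$ by $B(0,r)$. When two arguments $z,z'$ of a map $S$ are fixed, we write $\Delta z=z-z'$ and $\Delta S=Sz-Sz'$.

A map $T:C\to X$, where $C\subset X$, is *firmly nonexpansive* if $\langle\Delta T,\Delta z\rangle\ge\|\Delta T\|^2$ for all $z,z'\in C$. This holds for $T$ if and only if it holds for $I-T$. Such a map is nonexpansive, and for each $p\in\mathrm{Fix}(T)$,
$$\|Tz-p\|^2\le\|z-p\|^2-\|z-Tz\|^2. \tag{2.1}$$
In particular, firmly nonexpansive maps satisfy assumptions (A1) and (A2) of [19].

We use two known results.

**Proposition 2.1** ([7]). *Every firmly nonexpansive map $T:C\to X$ with $C\neq\emptyset$ has a firmly nonexpansive extension to $X$ whose range lies in the closed convex hull of $T(C)$.*

**Proposition 2.2** ([3]). *If $T:X\to X$ is linear and firmly nonexpansive, then for each $z\in X$ the sequence $\{T^tz\}$ converges in norm to a fixed point of $T$.*

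## 3 The Common Fixed Point Problem

Let $T_i:X\to X$, $i=1,2,\dots$, be firmly nonexpansive, with $F=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Let $\Omega_0\subset\Omega_1\subset\cdots$ be nonempty finite sets whose union is $\{1,2,\dots\}$. A pair $T_1,T_2$ is regarded as a countable family by setting $T_i=T_2$ for $i\ge3$.

Let $f:X\to\mathbb R$ be convex and differentiable. The algorithm of [19] passes from $z_t$ to $z_{t+1}$ by
$$\tilde z_t=z_t-\alpha_t\nabla f(z_t),\qquad z_{t+1}=T_{j(t)}\tilde z_t, \tag{3.1}$$
where $j(t)\in\Omega_t$ is any index such that
$$\|\tilde z_t-T_{j(t)}\tilde z_t\|\ge\|\tilde z_t-T_i\tilde z_t\|,\qquad i\in\Omega_t. \tag{3.2}$$
If the step sizes $\alpha_t$ are positive and summable, we call $\{z_t\}_{t\ge0}$ a *superiorized sequence*. If they are all zero, we call it an *exact sequence*. An exact sequence is allowed to start at any time.

In this setting Theorem 4.1 of [19] gives the following statement.

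**Theorem 3.1** ([19]). *Assume that for some $s_0\in\Omega_0$,*
$$cl(T_{s_0}(X))\cap B(0,r)\ \text{ is compact for every } r>0. \tag{3.3}$$
*Let $f$ be coercive, let $\{f\le\inf_Ff+4\}\subset B(0,M)$ with $M>1$, and let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $B(0,3M+2)$. Then every superiorized sequence with $\|z_0\|\le M$ and $\alpha_t\le\Lambda^{-2}$ converges in norm to a point of $F$. Either this point minimizes $f$ on $F$, or the sequence is eventually strictly Fejér monotone with respect to the set of minimizers.*

The objective functions below are strongly convex and quadratic, so suitable $M$ and $\Lambda$ exist. For the starting points and step sizes allowed in Theorem 3.1, our first example violates only (3.3).

## 4 The First Main Result

Fix two summable sequences of positive numbers $\{\lambda_t\}_{t\ge0}$ and $\{\mu_t\}_{t\ge0}$. We call $\{\alpha_t\}_{t\ge0}\subset(0,1)$ *admissible* if there is $c\in(0,1)$ such that
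$$c\lambda_t\le\alpha_t\le c^{-1}\mu_t,\qquad t=0,1,\dots. \tag{4.1}$$
Any given summable sequence in $(0,1)$ is admissible for $\lambda_t=\mu_t=\alpha_t$. For
$$\lambda_t=e^{-t^2},\qquad \mu_t=(t+2)^{-1}(\log(t+2))^{-2},$$
all sequences $\alpha_0q^t$ and $\alpha_0(t+1)^{-p}$ with $\alpha_0,q\in(0,1)$ and $p>1$ are admissible.

**Theorem 4.1.** *Let $X$ be infinite-dimensional. There exist $a\in X$ and firmly nonexpansive maps $T_1,T_2:X\to X$ with $\mathrm{Fix}(T_1)=\mathrm{Fix}(T_2)=\{0\}$ such that the following assertions hold for $f(z)=\frac12\|z-a\|^2$ and every choice of the sets $\Omega_t$.*

(i) *Every exact sequence converges in norm to $0$.*

(ii) *Every superiorized sequence with admissible step sizes converges weakly to $0$ and satisfies $\lim_{t\to\infty}\|z_t\|>0$. Consequently it has no norm convergent subsequence, and*
$$\lim_{t\to\infty}f(z_t)>\min_Ff.$$

Thus the unperturbed algorithm attains the optimal value in the limit, and the superiorized algorithm never does. By [9], the number of maps cannot be reduced. The next proposition shows that some lower bound on the step sizes is also needed.

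**Proposition 4.2.** *In the setting of Section 3, assume that $\nabla f$ is bounded on bounded sets and that every exact sequence converges in norm to a point of $F$. Then for each $z_0\in X$ there are positive summable step sizes for which every superiorized sequence starting at $z_0$ converges in norm to a point of $F$. These step sizes can be chosen below any prescribed positive sequence.*

*Proof.* We choose the step sizes in consecutive blocks, numbered $k=1,2,\dots$. Suppose that block $k$ begins at time $n$. There are finitely many possible values of $z_n$, and the exact sequences starting from them at time $n$ form finitely many finitely branching trees. Along each branch $\mathrm{dist}(z_t,F)$ decreases to $0$. By König's lemma, there is $m>n$ such that $\mathrm{dist}(z_m,F)<1/k$ on every branch.

Set $\alpha_n=\dots=\alpha_{m-1}=s$. By continuity, a string of indices which satisfies (3.2) for arbitrarily small $s>0$ also satisfies it for $s=0$. There are finitely many strings. Hence, for all sufficiently small $s>0$, every run satisfies
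$$\mathrm{dist}(z_m,F)<1/k,\qquad \sum_{t=n}^{m-1}\alpha_t(1+\|\nabla f(z_t)\|)\le2^{-k}.$$
Fix such an $s$ and begin the next block at time $m$.

If $p\in F$ and $\|z_m-p\|<1/k$, then $\|z_t-p\|\le1/k+2^{-k}$ for all $t\ge m$. Thus $\{z_t\}$ is a Cauchy sequence whose limit lies in the closed set $F$. □

## 5 Auxiliary Lemmas

We write $x(k)$, $k\ge1$, for the coordinates of $x\in\ell^2$, and we put $x(0)=0$. Inequalities between vectors and the positive part $x^+$ are understood coordinatewise. Let $K=\{x\in\ell^2:x\ge0\}$ and
$$\kappa=\tfrac1{100},\qquad\gamma_k=2^{-(k+10)^2}\ \ (k\ge0),\qquad\delta_k=10\gamma_{k-1}^2\ \ (k\ge1).$$
Define linear operators on $\ell^2$ by
$$(Lx)(k)=\gamma_{k-1}x(k-1)-\gamma_kx(k+1)-\delta_kx(k),$$
$$(Nx)(k)=\gamma_k^{-1}\big(\delta_{k+1}x(k+1)+\gamma_{k+1}x(k+2)\big),\qquad(\Gamma x)(k)=\gamma_kx(k).$$
The operator $N$ is a sum of two weighted shifts with positive weights tending to zero. It is compact, $\|N\|\le1/2$, and
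$$(Lx)(k+1)=\gamma_k\,(x-Nx)(k),\qquad k\ge1. \tag{5.1}$$
For $x\in\ell^2$ set
$$u_x=(x-Nx)^+,\qquad\Phi(x)=\sum_{k}\gamma_ku_x(k)^2,$$
$$Ax=x-(x+Lx)^+,\qquad Dx=(I-N^*)\Gamma u_x.$$
The map $A$ is positively homogeneous, and $\Phi^{1/2}$ is $1$-Lipschitz. Steps in the direction $-Ax$ will carry a vector to ever higher coordinates. Steps in the direction $-Dx$ will damp this motion.

**Lemma 5.1.** *For all $x,x'\in\ell^2$,*
$$\langle\Delta A,\Delta x\rangle\ge\tfrac12\|\Delta A\|^2,\qquad\langle\Delta D,\Delta x\rangle\ge\tfrac12\|\Delta D\|^2, \tag{5.2}$$
$$\langle Ax,x\rangle\ge\tfrac12\sum_k\delta_kx(k)^2,\qquad\langle Dx,x\rangle=\Phi(x). \tag{5.3}$$
*For all $x\in K$ and $k\ge2$,*
$$Ax\le x,\qquad Ax\le-Lx,\qquad Dx\le x,\qquad\|Dx\|\le\tfrac32\|Ax\|, \tag{5.4}$$
$$-(Ax)(k+1)\le\gamma_ku_x(k),\qquad-(Dx)(k+1)\le\gamma_k\big(u_x(k)+u_x(k-1)\big). \tag{5.5}$$

*Proof.* We have $\langle Lx,x\rangle=-\sum_k\delta_kx(k)^2$. Since $\gamma_k,\delta_k\le\gamma_{k-1}$, we also have $\|Lx\|^2\le9\sum_k\gamma_{k-1}^2x(k)^2$. Therefore
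$$\|x+Lx\|^2\le\|x\|^2-\sum_k\delta_kx(k)^2.$$
Hence $I-A$ is nonexpansive, which is equivalent to the first inequality in (5.2). The same estimate and the inequality $2\langle Ax,x\rangle\ge\|x\|^2-\|x-Ax\|^2$ give the first part of (5.3). The second part follows from $\langle Dx,x\rangle=\langle\Gamma u_x,x-Nx\rangle$.

For real numbers, $(r^+-s^+)(r-s)\ge(r^+-s^+)^2$. Thus
$$\langle\Delta D,\Delta x\rangle\ge\sum_k\gamma_k(u_x(k)-u_{x'}(k))^2\ge\gamma_1^{-1}\|\Gamma(u_x-u_{x'})\|^2\ge\|\Delta D\|^2.$$

Now let $x\in K$. We have
$$(Ax)(k)=\min\{x(k),-(Lx)(k)\},$$
which gives the first two inequalities in (5.4). Together with (5.1) it also shows that $(Ax)(k+1)\ge-\gamma_ku_x(k)$ for all $k\ge1$, with equality whenever $u_x(k)>0$. Hence $\|Dx\|\le\frac32\|\Gamma u_x\|\le\frac32\|Ax\|$. The entries of $N$ are nonnegative, so $Dx\le\Gamma u_x\le x$. Finally,
$$-(Dx)(k+1)\le(N^*\Gamma u_x)(k+1)=\delta_{k+1}u_x(k)+\gamma_ku_x(k-1),$$
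and $\delta_{k+1}\le\gamma_k$. □

**Lemma 5.2.** *Let $\{v_t\}_{t\ge0}\subset K$ satisfy $v_0\ne0$ and $v_{t+1}\ge v_t+\kappa Lv_t$ for all $t$. Then for every $k\ge1$ there is $t$ such that*
$$\tau_k(t):=\Big(\sum_{j\ge k}v_t(j)^2\Big)^{1/2}\ge\tfrac12\|v_0\|.$$

*Proof.* Multiply the $j$th coordinate of the assumed inequality by $v_t(j)$ and sum over $j\ge k$. The terms containing $\gamma_j$ telescope, and we obtain
$$\tau_k(t+1)\tau_k(t)\ge\tau_k(t)^2+\kappa\gamma_{k-1}v_t(k-1)v_t(k)-\kappa\sum_{j\ge k}\delta_jv_t(j)^2.$$
It follows that
$$\tau_k(t+1)\ge(1-\delta_k)\tau_k(t). \tag{5.6}$$

Put $\epsilon_k=2^{-k-2}$ and $n_k=2/(\kappa\gamma_k\epsilon_k)$, which is an integer. With $m=k+10\ge11$,
$$\frac{n_k\delta_k}{\epsilon_k}=2000\cdot2^{-m^2+6m-18}\le1,\qquad\frac{\gamma_{k+1}+\delta_{k+1}}{\gamma_k}=2^{-2m-1}+10\cdot2^{-m^2}\le\frac{\epsilon_k}2. \tag{5.7}$$
We claim that if $\tau_k(s)\ge\rho>0$, then $\tau_{k+1}(t)\ge(1-2\epsilon_k)\rho$ for some $t\in[s,s+n_k]$.

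Assume the contrary. For every $t$ in this interval, (5.6) and (5.7) give $\tau_k(t)\ge(1-\epsilon_k)\rho$. Hence
$$v_t(k)\ge\tau_k(t)-\tau_{k+1}(t)\ge\epsilon_k\rho,\qquad v_t(k+1)\le\rho,\qquad v_t(k+2)\le\rho.$$
Consequently
$$v_{t+1}(k+1)-v_t(k+1)\ge\kappa(\gamma_k\epsilon_k-\gamma_{k+1}-\delta_{k+1})\rho\ge\rho/n_k.$$
Thus $v_{s+n_k}(k+1)\ge\rho$, a contradiction.

The lemma follows by applying the claim successively, starting from $\tau_1(0)=\|v_0\|$, because $\prod_{k\ge1}(1-2\epsilon_k)\ge1/2$. □

## 6 Proof of Theorem 4.1

**Construction of the maps.** For integers $t\ge1$ and real $r\ge0$ set
$$\sigma_t=t^{-1/2}+\sum_{s\ge t/2}\mu_s,\qquad\omega(r)=\inf_{t\ge1}\Big\{\frac{\lambda_t}t+\frac{(r-\sqrt{\sigma_t})^+}{10}\Big\}.$$
The function $\omega$ is nondecreasing and $\frac1{10}$-Lipschitz. Since $\lambda_t\to0$ and $\sigma_t\to0$,
$$\omega(0)=0,\qquad\omega(r)>0\ \text{ for } r>0,\qquad\omega(\sqrt{\sigma_t})\le\lambda_t/t. \tag{6.1}$$
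Let
$$A_1=\kappa A,\qquad A_2=\tfrac\kappa5(A+D).$$
By (5.4), $\|A_2x\|\le\frac12\|A_1x\|$ for $x\in K$. For these $x$ define
$$g(x)=\big(\|A_1x\|^2-\|A_2x\|^2\big)^{1/2},\qquad b(x)=g(x)+\omega(\|A_1x\|).$$

Identify $\ell^2\oplus\mathbb R$ with a closed subspace of $X$. Put $C=K\times[0,\infty)$ and $a=(e_1,1)\in C$, where $e_1$ is the first unit vector of $\ell^2$. For $(x,y)\in C$ define
$$T_1(x,y)=(x-A_1x,\ 0),\qquad T_2(x,y)=\big(x-A_2x,\ y/2+b(x)\big). \tag{6.2}$$
By (5.4), both maps send $C$ into $C$. By (5.2), the maps $A_1$, $I-A_1$ and $T_1$ are firmly nonexpansive.

To treat $T_2$, take two points of $C$ and put $m=\|\Delta A\|+\|\Delta D\|$. On the convex set $0\le q\le p/2$, the partial derivatives of $(p^2-q^2)^{1/2}$ are bounded in absolute value by $2/\sqrt3$ and $1/\sqrt3$. Therefore $|\Delta b|\le2\kappa m$. Also $\|\Delta A_2\|\le\kappa m$, so (5.2) gives
$$\langle\Delta A_2,\Delta x\rangle\ge\frac{\kappa m^2}{20}=5\kappa^2m^2\ge\|\Delta A_2\|^2+(\Delta b)^2. \tag{6.3}$$
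Hence
$$\langle\Delta T_2,\Delta z\rangle-\|\Delta T_2\|^2=\langle\Delta A_2,\Delta x\rangle-\|\Delta A_2\|^2+\tfrac14(\Delta y)^2-(\Delta b)^2\ge0.$$

Using Proposition 2.1, extend $T_1$ and $T_2$ to firmly nonexpansive maps of $X$ into $C$. Their fixed points lie in $C$. By (5.3), each of the equations $A_1x=0$ and $A_2x=0$ forces $x=0$. Thus $\mathrm{Fix}(T_1)=\mathrm{Fix}(T_2)=\{0\}$.

For $z=(x,y)\in C$,
$$\|z-T_1z\|^2-\|z-T_2z\|^2=g(x)^2+y^2-\big(g(x)+\omega(\|A_1x\|)-y/2\big)^2.$$
This identity yields two selection rules.

(S1) If $y>0$ and $y\ge2\omega(\|A_1x\|)$, then $T_1$ has the strictly larger displacement. Indeed, the expression in the last parentheses lies in $[-y/2,g(x)]$.

(S2) If $y=0$ and $x\ne0$, then $T_2$ has the strictly larger displacement, by (6.1).

**Estimates common to both assertions.** Consider an exact sequence, or a superiorized sequence with admissible step sizes. Then $\tilde z_t=(1-\alpha_t)z_t+\alpha_ta$. Hence $z_t$, $\tilde z_t$ and $a$ stay in a ball $B(0,R)$, and $\|\tilde z_t-z_t\|\le2R\alpha_t$. By (2.1) and the equality $\|a\|^2=2$,
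$$\|z_{t+1}\|^2\le\|z_t\|^2+2\alpha_t-\|\tilde z_t-z_{t+1}\|^2.$$
Therefore $\lim_t\|z_t\|$ exists and
$$\sum_t\|\tilde z_t-z_{t+1}\|^2<\infty. \tag{6.4}$$

There is $t_0$ such that $\{1,2\}\subset\Omega_t$ and $z_t,\tilde z_t\in C$ for all $t\ge t_0$. For these $t$ write
$$z_t=(x_t,y_t),\qquad\tilde z_t=(\tilde x_t,\tilde y_t),\qquad r_t=\|A_1\tilde x_t\|.$$
By (3.2), $r_t^2+\tilde y_t^2\le\|\tilde z_t-z_{t+1}\|^2$. Thus
$$\sum_{t\ge t_0}r_t^2<\infty,\qquad\tilde y_t\to0. \tag{6.5}$$
In view of (5.3), each coordinate of $\tilde x_t$ tends to zero. Consequently $z_t\rightharpoonup0$.

**Proof of (i).** Here $\tilde z_t=z_t$, and after shifting time we may assume that $t_0=0$. Since $y_t\to0$, it remains to show that $\|x_t\|\to0$. If some $x_t$ is zero, then so are all later ones. Assume therefore that no $x_t$ is zero. By (S2), each application of $T_1$ is followed by an application of $T_2$.

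An application of $T_1$ does not increase $\|x_t\|$. If $T_2$ is applied at time $t$, then (6.3) and (5.3) give
$$\|x_{t+1}\|^2\le\|x_t\|^2-\langle A_2x_t,x_t\rangle\le\|x_t\|^2-\tfrac\kappa5\Phi(x_t).$$
Thus $\|x_t\|$ is nonincreasing, and $\Phi(x_t)$ is summable over these times. At the remaining times we use $\Phi(x_t)\le2\Phi(x_{t+1})+2\|x_t-x_{t+1}\|^2$ and (6.4). It follows that $\sum_t\Phi(x_t)<\infty$. Equivalently, the numbers
$$d_k=\gamma_k\sum_{t\ge0}u_{x_t}(k)^2$$
satisfy $\sum_kd_k<\infty$.

For $n\ge2$, let $t_n$ minimize $\Phi(x_t)$ over the integers $t\in[\gamma_n^{-1},2\gamma_n^{-1})$. Then
$$\sum_{k\le n}u_{x_{t_n}}(k)^2\le\gamma_n^{-1}\Phi(x_{t_n})\le\sum_{t\ge\gamma_n^{-1}}\Phi(x_t)\to0\quad\text{as }n\to\infty.$$
We have $0\le x_t\le u_{x_t}+Nx_t$. Moreover $\|Nx_t\|\to0$, because $N$ is compact and $x_t\rightharpoonup0$. Hence
$$\sum_{k\le n}x_{t_n}(k)^2\to0. \tag{6.6}$$

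Now let $k\ge n$. Whichever map is applied, (5.5) implies that
$$x_{t+1}(k+1)-x_t(k+1)\le\gamma_k\big(u_{x_t}(k)+u_{x_t}(k-1)\big).$$
Sum over $t<t_n$ and apply the Cauchy–Schwarz inequality. Since $\gamma_kt_n\le2$ and $\gamma_k\le\gamma_{k-1}$,
$$0\le x_{t_n}(k+1)\le x_0(k+1)+\sqrt{2d_k}+\sqrt{2d_{k-1}}.$$
The right-hand side is square summable in $k$ and does not depend on $n$. Therefore $\sum_{k>n}x_{t_n}(k)^2\to0$. Together with (6.6) this gives $\|x_{t_n}\|\to0$, and (i) follows by monotonicity.

**Proof of (ii).** We first show that eventually only $T_1$ is applied. Let $c$ be as in (4.1) and put $Q=2+2R/c$. By (6.5), the inequality $r_t\le t^{-1/2}$ holds for infinitely many $t$. Choose $t_1\ge\max\{t_0,2/c\}$ such that
$$r_{t_1}\le t_1^{-1/2},\qquad\sum_{s\ge t_1}r_s^2\le1,\qquad Q\sigma_t\le\sqrt{\sigma_t}\ \text{ for all }t\ge t_1.$$

Let $t\ge t_1$, and assume that $T_1$ was applied at all times $s$ with $t_1\le s<t$. For these $s$, nonexpansiveness of $I-A_1$ gives $\|A_1x_{s+1}\|\le r_s$. Since $A_1$ is nonexpansive,
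$$r_{s+1}\le r_s+2R\alpha_{s+1}. \tag{6.7}$$
There is an integer $s\in[\max\{t_1,t/2\},t]$ with $r_s\le2t^{-1/2}$. Indeed, if $t_1\ge t/2$, take $s=t_1$. Otherwise the interval contains at least $t/2$ integers, and the sum of $r_s^2$ over them is at most $1$. Starting from this $s$ and using (6.7) and (4.1), we get $r_t\le Q\sigma_t\le\sqrt{\sigma_t}$. By (6.1),
$$2\omega(r_t)\le2\lambda_t/t\le c\lambda_t\le\alpha_t\le\tilde y_t.$$
Rule (S1) shows that $T_1$ is applied at time $t$. By induction this holds for all $t\ge t_1$.

It follows that
$$\tilde x_{t+1}=(1-\alpha_{t+1})(\tilde x_t-\kappa A\tilde x_t)+\alpha_{t+1}e_1,\qquad t\ge t_1.$$
Put $p_t=\prod_{t_1<s\le t}(1-\alpha_s)$ and $v_t=\tilde x_t/p_t$. The numbers $p_t$ decrease to a limit $p>0$. By (5.4), $v_{t+1}\ge v_t+\kappa Lv_t$. Also $v_{t_1}(1)\ge\alpha_{t_1}>0$. Lemma 5.2 provides, for each $k$, a time $s_k$ such that
$$\Big(\sum_{j\ge k}\tilde x_{s_k}(j)^2\Big)^{1/2}\ge\frac p2\|\tilde x_{t_1}\|>0.$$
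The tails of a fixed element of $\ell^2$ tend to zero, so $s_k\to\infty$. Hence $\lim_t\|z_t\|>0$.

Since $z_t\rightharpoonup0$, no subsequence converges in norm, and
$$f(z_t)-f(0)=\tfrac12\|z_t\|^2-\langle a,z_t\rangle$$
has a positive limit. This proves Theorem 4.1. □

## 7 The Second Main Result

In the preceding example the iterates of $T_1$ alone can fail to converge in norm. By Proposition 2.2 this cannot happen for linear firmly nonexpansive maps. Nevertheless, linearity does not restore resilience. The following result also gives an explicit lower bound.

**Theorem 7.1.** *Let $X$ be separable and infinite-dimensional, let $\{1,2\}\subset\Omega_0$, and let $\{\lambda_t\}_{t\ge0}$ be a positive sequence. There exist linear firmly nonexpansive maps $T_1,T_2:X\to X$ with $\mathrm{Fix}(T_1)=\mathrm{Fix}(T_2)=\{0\}$, and a quadratic form $f$ with $\frac14\|z\|^2\le f(z)\le\frac34\|z\|^2$, such that the following assertions hold.*

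(i) *Every exact sequence converges in norm to $0$.*

(ii) *For every summable $\{\alpha_t\}\subset(0,1)$ with $\inf_t\alpha_t/\lambda_t>0$ and every $\epsilon\in(0,1)$, there is a unit vector $z_0$ whose superiorized sequence is unique, converges weakly to $0$, and satisfies*
$$\|z_t\|\ge(1-\epsilon)\prod_{s=0}^\infty(1-\alpha_s),\qquad t=0,1,\dots.$$

*Proof.* The notation of Sections 5 and 6 is not used here. We work in complex Hilbert spaces and regard them as real spaces with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$.

**A chain of blocks.** For $k\ge1000$ put $\theta_k=k^{-2}$ and $n_k=2000k^2$. Let $Z_k$ be the diagonal unitary operator on $\mathbb C^{n_k+1}$ whose entries have the arguments
$$\theta_k+\frac{2\pi j}{n_k(n_k+1)},\qquad j=0,\dots,n_k.$$
These arguments are distinct and lie in $[\theta_k,1.004\,\theta_k]$. Let $h$ be the unit vector with equal positive coordinates. The vectors $h,Z_kh,\dots,Z_k^{n_k}h$ form a basis, by the Vandermonde determinant. Moreover $Z_k^{n_k}h\perp h$, because the roots of unity of order $n_k+1$ have sum zero.

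Let $H=\bigoplus_{k\ge1000}E_k$, where $\dim E_k=n_k$, and choose unit vectors $h_k\in E_k$. Identify $H_k=E_k\oplus\mathbb Ch_{k+1}$ unitarily with $\mathbb C^{n_k+1}$ so that $h=h_k$ and $Z_k^{n_k}h=h_{k+1}$. We call the vectors $Z_k^jh_k$, $0\le j<n_k$, *block $k$*. List the blocks consecutively as $v_0,v_1,\dots$. Then $v_n\rightharpoonup0$, and $Z_kv_n=v_{n+1}$ for $v_n$ in block $k$.

For each $n$ there is a bounded complex linear functional on $H$ which equals $1$ at $v_n$ and $0$ at every other $v_m$. Indeed, these values determine a functional on each $H_k$. The functionals agree at the shared vectors $h_k$, and at most two of them are nonzero. Adding sufficiently small positive multiples of the functionals belonging to odd blocks, we obtain $\varphi$ with $\|\varphi\|\le1/2$ and
$$\varphi(v_n)\ne0\iff v_n\text{ belongs to an odd block}. \tag{7.1}$$

**Two operators on $H$.** Let $G$ act on $E_k$ as multiplication by $\theta_k$. Each $H_k$ reduces $G$, and $0.998\,\theta_kI\le G\le\theta_kI$ on $H_k$. Put $c_1=1$ and $c_2=8$. For $p=1,2$, the spaces $H_k$ with $k\equiv p\pmod2$ are mutually orthogonal. Define $U_p=(1-c_p\theta_k^2)Z_k$ on each of them, and $U_p=(I-c_pG^2)e^{iG}$ on the orthogonal complement of their sum.

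Thus $U_p$ is an orthogonal sum of finite-dimensional normal operators. Each of them acts on a subspace of some $H_k$ which reduces $G$, and has eigenvalues $(1-c_p\theta_k^2)e^{i\phi}$ with $\theta_k\le\phi\le1.004\,\theta_k$. In particular, $U_p^tx\to0$ for every $x$, and $\|U_p^{-1}\|\le1.001$. Since $\cos\phi\ge1-\theta_k^2$, the operator $U_1$ is firmly nonexpansive. Estimating on each summand, with $\theta_k\le10^{-6}$, we obtain
$$\|(U_p-I-iG)x\|\le0.01\|Gx\|, \tag{7.2}$$
$$\|U_1x\|^2\ge\|x\|^2-3\|Gx\|^2,\qquad\|U_2x\|^2\le\|x\|^2-8\|Gx\|^2. \tag{7.3}$$

Set $A=I-U_1$ and $S=U_1^{-1}U_2$. By (7.2),
$$\|x-Sx\|\le0.03\|Gx\|,\qquad\|Ax\|,\ \|GSx\|\in\big[\,0.99\|Gx\|,\ 1.01\|Gx\|\,\big]. \tag{7.4}$$
Since $U_1S=U_2$, (7.3) and (7.4) give $\|Sx\|^2\le\|x\|^2-4\|Gx\|^2$. Hence
$$\mathrm{Re}\langle x-Sx,x\rangle\ge2\|Gx\|^2. \tag{7.5}$$

**The maps and the objective function.** Choose a decreasing sequence $\eta_k\in(0,\theta_k/10]$ such that
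$$\eta_k\le k^{-1}|\varphi(v_n)|\min_{0\le t\le2n}\lambda_t\quad\text{whenever $k$ is odd and $v_n$ is in block $k$}. \tag{7.6}$$
Let $P$ act on $E_k$ as multiplication by $\eta_k$. By (7.4) we may define
$$B=\big(A^*A+P^2-(I-S)^*(I-S)\big)^{1/2}.$$
On $X=H\oplus H\oplus\mathbb C$ set
$$T_1(x,y,w)=(U_1x,0,0),\qquad T_2(x,y,w)=(S\xi,B\xi,w/2),\quad\text{where }\xi=x+(BS^{-1})^*y,$$
$$f(x,y,w)=\tfrac12\|(x,y,w)\|^2-\mathrm{Re}(\bar w\varphi(x)).$$
The bounds for $f$ follow from $\|\varphi\|\le1/2$. The map $T_1$ is firmly nonexpansive and fixes only $0$. For $T_2$, we use the identity $\langle S\xi,x\rangle+\langle B\xi,y\rangle=\langle S\xi,\xi\rangle$, together with (7.4) and (7.5), to get
$$\mathrm{Re}\langle T_2z,z\rangle-\|T_2z\|^2=\mathrm{Re}\langle\xi-S\xi,\xi\rangle-\|A\xi\|^2-\|P\xi\|^2+\tfrac14|w|^2\ge0.9\|G\xi\|^2+\tfrac14|w|^2.$$
Thus $T_2$ is firmly nonexpansive. At a fixed point the left-hand side vanishes, so $\xi=0$, $w=0$ and $z=T_2z=0$.

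At a point $z=(x,0,w)$ we have $T_2z=(Sx,Bx,w/2)$ and
$$\|z-T_2z\|^2-\|z-T_1z\|^2=\|Px\|^2-\tfrac34|w|^2. \tag{7.7}$$
At a point $z=(Sx,Bx,w)$ with $x\ne0$ we have $T_1z=(U_2x,0,0)$. Since $(Sx,Bx,0)=T_2(x,0,0)$, nonexpansiveness of $T_2$ and (7.4) give
$$\|z-T_2z\|^2\le\|x-Sx\|^2+\|Bx\|^2+\tfrac14|w|^2<\|ASx\|^2+\|Bx\|^2+|w|^2=\|z-T_1z\|^2. \tag{7.8}$$

**Proof of (i).** An exact sequence which never uses $T_1$ converges to $0$ by Proposition 2.2. Any other exact sequence reaches a point $(x,0,0)$. If $x=0$, it stays there. If $x\ne0$, then (7.7) and (7.8) show that $T_2$ and $T_1$ alternate from then on. Every second iterate has the form $(U_2^sx,0,0)$, and these points tend to $0$. Since $\|z_t\|$ is nonincreasing, (i) follows.

**Proof of (ii).** Let $c=\inf_t\alpha_t/\lambda_t$. Choose an integer $m\ge\max\{1000,2/c\}$ such that $\sum_{k\ge m}8n_k\theta_k^2\le\epsilon$, and set $z_0=(h_m,0,0)$. The gradient step sends $(x,y,0)$ to
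$$\big((1-\alpha_t)x,\ (1-\alpha_t)y,\ \alpha_t\varphi(x)\big).$$
Suppose that $z_t=\rho(v_n,0,0)$, where $\rho>0$, $t\le2n$, and $v_n$ is in block $k\ge m$. This holds for $t=0$.

If $k$ is odd, then (7.6) gives $\alpha_t|\varphi(v_n)|\ge2\eta_k\ge2\|Pv_n\|$. By (7.7), $T_1$ is applied, and
$$z_{t+1}=\rho(1-\alpha_t)(1-\theta_k^2)(v_{n+1},0,0).$$
If $k$ is even, then $\varphi(v_n)=0$. By (7.7) and (7.8), first $T_2$ and then $T_1$ is applied, and
$$z_{t+1}=\rho(1-\alpha_t)(Sv_n,Bv_n,0),\qquad z_{t+2}=\rho(1-\alpha_t)(1-\alpha_{t+1})(1-8\theta_k^2)(v_{n+1},0,0).$$

By induction these formulas determine the whole sequence. It converges weakly to $0$ because $v_n\rightharpoonup0$. In the even case, $\|Sv_n\|\ge\|U_2v_n\|=1-8\theta_k^2$. Therefore, at every time $t$,
$$\|z_t\|\ge\prod_{k\ge m}(1-8\theta_k^2)^{n_k}\prod_{s<t}(1-\alpha_s)\ge(1-\epsilon)\prod_{s=0}^\infty(1-\alpha_s).$$
This proves Theorem 7.1. □
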